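# Partitioned Asynchronous SGD with Fluctuating Core Speeds: A Sharp Step-Size Threshold and Worst-Case Rates for Smooth Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** In partitioned asynchronous training, each core updates its own block of a shared model. Kungurtsev, Egan, Chatterjee and Alistarh give a guarantee of convergence to an invariant set for this method with momentum. We determine how far such a guarantee can be strengthened when core speeds fluctuate within a ratio $\kappa>1$. We assume a Lipschitz gradient, bounded unbiased gradient estimates, bounded delays, and nonincreasing step sizes with $\sum\gamma_n=\infty$.

First, the iterates converge with probability one, for every schedule and every lower-bounded objective with a uniform Kurdyka–Łojasiewicz inequality, if and only if $\sum\gamma_n^{3/2}<\infty$. When this sum diverges, two cores that swap speeds at predetermined times make the iterates unbounded on a convex function of two variables. Second, on convex objectives with a minimizer within unit distance of the start, tuned step sizes give an expected last-iterate error of $O(N^{-\alpha})$ after $N$ rounds, where $\alpha=\sqrt\kappa/(1+\sqrt\kappa+\kappa)$. No larger exponent holds for all dimensions and numbers of cores. Two cores already force an error of $\Omega(N^{-1/3})$, whereas constant speeds allow $O(N^{-1/2}\log N)$.

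## 1 Introduction

Assigning one block of a model to each core removes write conflicts and reduces the cost of backpropagation. It also makes the effective learning rate of a block depend on the hardware, because a faster core updates its block more often. Kungurtsev et al. [1] study this scheme, which they call **PASSM**, for nonsmooth and nonconvex objectives. Building on [2, 3], they allow the mean update time of a core to change along the trajectory. Their guarantee is asymptotic and concerns an invariant set of a differential inclusion.

Two strengthenings are natural: convergence to a single point, and a rate. Sequential SGD has both on smooth convex problems with bounded gradient estimates. Its iterates converge when $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$ [4], and its last iterate has error $O(N^{-1/2}\log N)$ [5]. When every core updates the whole vector, the statistical rate $N^{-1/2}$ also survives irregular worker speeds [6, 7].

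Less is known for partitioned updates in an uncontrolled order. Results such as [3, 8, 9] address convergence of objective values or stationarity measures. The convex rates in [10, 11] use exact gradients and bounded level sets or iterates. Variable-metric Fejér arguments [12] require the metric to be monotone up to summable errors, which excludes recurring speed changes. On the negative side, [13] limits the number of cores that permit linear speedup, and [14] shows that a preconditioner correlated with the samples can prevent convergence.

In this paper, we show that speed fluctuations change both classical exponents, even when the fluctuations are small and independent of the samples. The square-summability condition must be replaced by $\sum\gamma_n^{3/2}<\infty$. The rate exponent $1/2$ must be replaced by
$$\alpha=\frac{\sqrt\kappa}{1+\sqrt\kappa+\kappa}<\frac13 .$$
Table 1 summarizes the results. Our hard instances are smooth and convex, so they also limit what can be proved for the larger function class of [1].

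| Core speeds | Convergence of iterates w.p.1 | Worst-case convex error, tuned steps |
|---|---|---|
| Constant, possibly unequal | if $\sum\gamma_n^2<\infty$ (convex $f$) | $O(N^{-1/2}\log N)$ |
| Fluctuating, two cores | iff $\sum\gamma_n^{3/2}<\infty$ (uniformly KL $f$) | $\Omega(N^{-1/3})$ and $O(N^{-\alpha})$ |
| Fluctuating, at least $P_0(\kappa,\eta)$ cores | iff $\sum\gamma_n^{3/2}<\infty$ (uniformly KL $f$) | $\Omega(N^{-\alpha-\eta})$ and $O(N^{-\alpha})$ |

*Table 1: Guarantees under Assumptions 2.1–2.3. Here $\eta>0$ is arbitrary, and KL stands for Kurdyka–Łojasiewicz.*

The closest positive results concern sequential SGD on Łojasiewicz functions with steps $n^{-p}$. Tadić [15] proves convergence of bounded iterates for $p>3/4$, and Dereich and Kassing [16] for $p>2/3$. We extend the latter range to fluctuating speeds and show that it is then optimal. Our main example works like a temperature ratchet in statistical physics [17]. Noise-induced drift along a set of minimizers is known for SGD, where it has order $\gamma^2$ per step on sufficiently smooth losses [18]. Here it has order $\gamma^{3/2}$ and occurs along a direction in which the objective is exactly constant.

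## 2 Problem Formulation

Consider the minimization of $f:\mathbb R^d\to\mathbb R$ by $P\ge2$ cores. Core $i$ owns a block $x^{(i)}$ of the variables and a private momentum vector $u^{(i)}$, initially zero. The momentum constant is $m\in[0,1)$.

We divide real time into rounds $n=0,1,\dots$ and write $x_n$ for the shared vector at the start of round $n$. Rounds are a bookkeeping device, and the cores never wait for one another. As in [1, Section 2.1], the step size is a function of real time.

**Algorithm 1** (PASSM [1], one update of core $i$ that completes in round $n$).

1. Read a possibly stale vector $\hat x$ from the shared memory.
2. Draw a sample $\xi$ and compute block $i$ of the estimate $g(\hat x;\xi)$.
3. Set $u^{(i)}\leftarrow m u^{(i)}+g^{(i)}(\hat x;\xi)$.
4. Write $x^{(i)}\leftarrow x^{(i)}-(1-m)\gamma_nu^{(i)}$.

Fix integers $1\le a<b$ and $\delta\ge0$, and put $\kappa=b/a$.

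**Assumption 2.1.** In round $n$, core $i$ completes $v_{n,i}\in\{a,\dots,b\}$ updates. Each coordinate of a read $\hat x$ is a value held in memory between the start of round $\max(n-\delta,0)$ and the corresponding write. The counts, the order of writes and the read times for round $n$ are determined by the history $\mathcal F_n$ of earlier rounds. The samples of round $n$ are i.i.d. and independent of $\mathcal F_n$.

**Assumption 2.2.** The gradient $\nabla f$ is 1-Lipschitz, $\mathbb E_\xi\, g(x;\xi)=\nabla f(x)$, and $\|g(x;\xi)\|\le1$.

**Assumption 2.3.** The step sizes are deterministic, $1\ge\gamma_0\ge\gamma_1\ge\dots>0$, and $\sum\gamma_n=\infty$.

Assumption 2.1 allows the speeds to depend on the state. We call a schedule *oblivious* if it is fixed before the run. All our lower bounds use oblivious schedules. They prescribe only the counts $v_{n,i}$ and hold for any fixed admissible order and read times.

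Set $\gamma_n=\gamma_0$ for $n<0$, and define
$$T_N=\sum_{n<N}\gamma_n,\qquad S_N=\sum_{n<N}\gamma_n^{3/2},\qquad Q_N=\sum_{n<N}\gamma_n^2 .$$
Positive constants $c,C$ may change from line to line. They depend only on $a,b,m,\delta,P$, and on $\eta$ where it appears.

### 2.1 Round-by-Round Reformulation

We absorb momentum and delays into a virtual iterate, in the spirit of [19]. Let $u_n$ collect the momentum vectors at the start of round $n$. Let $V_n$ be the diagonal matrix equal to $v_{n,i}$ on block $i$.

**Lemma 2.1.** *The vector $z_n=x_n-m\gamma_nu_n$ satisfies $\|z_n-x_n\|\le C\gamma_n$ and*
$$z_{n+1}=z_n-\gamma_nV_n\nabla f(z_n)+\gamma_n\zeta_n+e_n. \tag{1}$$
*Here $-\zeta_n$ is the blockwise sum of the errors $g(\hat x;\xi)-\nabla f(\hat x)$ of round $n$, so that $\mathbb E[\zeta_n\mid\mathcal F_n]=0$ and $\|\zeta_n\|\le C$. Moreover,*
$$\|e_n\|\le C\varepsilon_n,\qquad \varepsilon_n:=\gamma_n\gamma_{n-\delta}+\gamma_n-\gamma_{n+1},\qquad \sum_{n<N}\varepsilon_n\le Q_N+\delta+1 .$$

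## 3 Main Convergence Results

All proofs are in Appendix A. We begin with convergence to a point.

**Definition 3.1.** A function $f$ is *uniformly KL* if it is bounded below and, for each $F\in\mathbb R$, there are $\epsilon>0$ and a concave increasing $C^1$ function $\psi:(0,\epsilon)\to(0,\infty)$ such that
$$\psi'(f(x)-F)\,\|\nabla f(x)\|\ge1\quad\text{whenever } F<f(x)<F+\epsilon .$$

The class contains every $f(x)=h(Ax)$ with $A$ linear and surjective and $h$ coercive, $C^1$ and semialgebraic. Indeed, Kurdyka's inequality [20], applied on the bounded set $\{F<h<F+1\}$, bounds $\|\nabla h\|$ below by a multiple of $(h-F)^\vartheta$, with $\vartheta\in[0,1)$, wherever $h-F$ is small. Convexity is not required.

**Theorem 3.1.** *Suppose Assumptions 2.1–2.3 hold.*

*(i) If $\sum\gamma_n^{3/2}<\infty$ and $f$ is uniformly KL, then $x_n$ converges to a stationary point with probability one.*

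*(ii) There is a convex, piecewise quadratic, uniformly KL function of two variables, with i.i.d. additive gradient noise, that has the following property. Whenever $\sum\gamma_n^{3/2}=\infty$, some oblivious schedule gives $\limsup_n\|x_n\|=\infty$ with probability one.*

For $\gamma_n=(n+1)^{-p}$ with $p\le 1$, convergence is therefore guaranteed exactly when $p>2/3$.

To state the rates, let $\mathcal E_N(\gamma)$ be the supremum of $\mathbb Ef(x_N)-\min f$ for given step sizes. The supremum ranges over all dimensions, partitions into $P$ blocks, schedules and convex problems that satisfy the assumptions and have a minimizer within distance 1 of $x_0$. Put
$$\beta=\frac{2\sqrt\kappa}{1+\kappa},\qquad\text{so that}\qquad\alpha=\frac{\beta}{2+\beta}.$$

**Theorem 3.2.** *For every $N\ge1$ and all step sizes satisfying Assumption 2.3, the following hold.*

*(i) $\mathcal E_N(\gamma)\le C\big((1+T_N)^{-\beta}+Q_N\big)$. In particular, the constant step $N^{-(1+\beta)/(2+\beta)}$ gives $\mathcal E_N\le CN^{-\alpha}$.*

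*(ii) $\mathcal E_N(\gamma)\ge c\big((1+T_N)^{-1}+T_N^2/N\big)\ge cN^{-1/3}$, already for functions of two variables.*

*(iii) For each $\eta>0$ there is $P_0=P_0(\kappa,\eta)$ such that, if $P\ge P_0$,*
$$\mathcal E_N(\gamma)\ge c\big((1+T_N)^{-\beta-\eta}+T_N^2/N\big)\ge cN^{-\alpha-\eta}.$$

The number $P_0$ does not depend on $N$. For constant steps $Q_N=T_N^2/N$, so (i) and (iii) match term by term, up to $\eta$. For example, a speed ratio of four gives $\alpha=2/7$. With either usual choice, $\gamma_n=N^{-1/2}$ or $\gamma_n=(n+1)^{-1/2}$, part (ii) shows that the worst-case error does not tend to zero.

Delays, momentum and unequal speeds do not cause these losses on their own.

**Proposition 3.3.** *Suppose Assumptions 2.1–2.3 hold, $V_n$ is constant, and $f$ is convex with a minimizer $x^*$. If $\sum\gamma_n^2<\infty$, then $x_n$ converges to a minimizer with probability one. If $\|x_0-x^*\|\le1$ and $\gamma_n\equiv N^{-1/2}$, then $\mathbb Ef(x_N)-f(x^*)\le CN^{-1/2}\log(2N)$.*

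This suggests a remedy. If core $i$ knows its current speed and multiplies its estimates by $a/v_{n,i}$, then (1) holds with $V_n=aI$, and the proof of Proposition 3.3 applies unchanged.

Our results do not contradict [1, Theorem 3.1]. That theorem gives no rate, and it assumes that local averages of the update times settle to a function of the state. The schedule in Theorem 3.1(ii) has bounded delays and update times, but its local averages keep alternating. The schedules in Theorem 3.2 are specified only up to round $N$, so no asymptotic assumption excludes them.

## 4 The Two-Core Example

Let cores 1 and 2 own scalars, and write $r=x^{(1)}-x^{(2)}$ and $s=x^{(1)}+x^{(2)}$. Any further cores own variables on which $f$ does not depend. Define convex functions $H$ and $U$ by $H(0)=U(0)=0$ and
$$H'(r)=\begin{cases}\min(r,b),&r\ge0,\\ 2\max(r,-b),&r<0,\end{cases}\qquad U'(s)=\min(1,\max(s,0)).$$
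For $\lambda\in[0,1]$, consider
$$f_\lambda(x)=\frac{H(r)}{a+b}+\lambda U(s),\qquad g(x;\xi)=\nabla f_\lambda(x)+(\xi,0),\qquad \xi\sim\mathrm{Unif}[-1,1]. \tag{2}$$
The run starts at the minimizer $x_0=0$. A constant multiple of (2) satisfies Assumption 2.2.

**Schedule.** Fix a large constant $K$. Let $n_0=0$, and let $n_j$ be the first index with $T_{n_j}-T_{n_{j-1}}\ge K$. Epoch $j$ consists of the rounds $n_{j-1}\le n<n_j$. In a *hot* epoch the two cores have speeds $(b,a)$, and in a *cold* epoch they have speeds $(a,b)$. Hot and cold epochs alternate. This gives two schedules, according to which kind comes first.

**Mechanism.** The following is an informal explanation. The difference $r$ fluctuates on the scale $\sqrt\gamma$, and its mean is positive because $H$ is flatter on the right. Only core 1 is noisy, so this mean rises in hot epochs and falls in cold ones. The faster core carries most of each change. Thus $r$ rises mainly by an increase of $x^{(1)}$ and falls mainly by an increase of $x^{(2)}$. Each cycle lasts about $1/\gamma$ rounds and raises $s$ by about $\sqrt\gamma$.

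**Proposition 4.1.** *There are constants $K,\bar\gamma,c,C>0$ with the following property. Run Algorithm 1 on (2) with $\gamma_0\le\bar\gamma$. For each $N$, at least one of the two schedules satisfies*
$$s(x_N)\ge Z_N-C(1+\lambda T_N)$$
*for a random variable $Z_N$ with $\mathbb EZ_N\ge cS_N$ and $\operatorname{Var}Z_N\le CS_N$.*

With $\lambda=0$, the drift carries the iterates arbitrarily far along the line of minimizers. With $\lambda$ of order $\sqrt\gamma$, it carries them uphill, which produces the term $T_N^2/N$.

## 5 Conclusion

For smooth objectives and nonincreasing step sizes, we found the exact step-size condition under which PASSM converges to a point on all uniformly KL problems with fluctuating core speeds. We also found its worst-case last-iterate exponent on convex problems as the number of cores grows. For a fixed number of cores, we have only placed this exponent in $[\alpha,1/3]$. The two-core example relies on a jump in curvature, so bounded third derivatives may permit stronger guarantees.

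## Appendix A. Proofs of the Theoretical Results

Symbols introduced within a subsection are local to it.

### A.1 Preliminaries

*Proof of Lemma 2.1.* Each momentum vector has norm at most $1/(1-m)$. Hence $\|z_n-x_n\|\le C\gamma_n$, and each write in round $n$ has norm at most $\gamma_n$.

An update in round $n$ changes $x^{(i)}-m\gamma_nu^{(i)}$ by exactly $-\gamma_ng^{(i)}(\hat x;\xi)$. If $G_n$ is the blockwise sum of the estimates used in that round, then
$$z_{n+1}=z_n-\gamma_nG_n+m(\gamma_n-\gamma_{n+1})u_{n+1}. \tag{3}$$
Coordinatewise, $|\hat x-x_n|$ is at most the sum of the absolute values of the writes in rounds $n-\delta,\dots,n$. Therefore
$$\|\hat x-z_n\|\le C\gamma_{n-\delta}. \tag{4}$$
It follows that $G_n=V_n\nabla f(z_n)-\zeta_n+O(\gamma_{n-\delta})$, which gives (1). Each sample is independent of the vector read for its update, so $\zeta_n$ is conditionally centered. The bound on $\sum\varepsilon_n$ follows from $\gamma_n\gamma_{n-\delta}\le\gamma_{n-\delta}^2$ and telescoping. ∎

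**Remark A.1.** The lemma holds with any constants in place of the two bounds in Assumption 2.2, and (3) and (4) use only the bound on $\|g\|$. Also, the run on $(\theta f,\theta g)$ with steps $\gamma_n$ has the same iterates as the run on $(f,g)$ with steps $\theta\gamma_n$. We use this scaling to make the steps small in the lower bounds.

### A.2 Convergence with Probability One: Theorem 3.1(i)

**Filtering the noise.** Define $w_0=0$ and $w_{n+1}=(1-\gamma_n)w_n+\gamma_n\zeta_n+e_n$. Since $\varepsilon_n\le\gamma_n+(\gamma_n-\gamma_{n+1})$, we have $\|w_n\|\le C$. Consequently, for some constant $C_1$,
$$\mathbb E\|w_{n+1}\|^2\le(1-\gamma_n)\mathbb E\|w_n\|^2+C_1\varepsilon_n .$$
Define $\rho_n>0$ by $\rho_0^2=\gamma_0$ and $\rho_{n+1}^2=(1-\gamma_n)\rho_n^2+\gamma_n\gamma_{n-\delta}$. By induction, $\rho_n^2\ge\gamma_{n-\delta}$, the sequence $\rho_n$ is nonincreasing, and $\mathbb E\|w_n\|^2+C_1\gamma_n\le2C_1\rho_n^2$. Dividing the recursion by $\rho_n$ gives
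$$\gamma_n\rho_n\le\gamma_{n-\delta}^{3/2}+2(\rho_n-\rho_{n+1}).$$
Thus $\sum\gamma_n\rho_n<\infty$. Taking expectations shows that, with probability one,
$$\sum\gamma_n\|w_n\|<\infty,\qquad\sum\gamma_n\|w_n\|^2/\rho_n<\infty. \tag{5}$$
Fix a realization for which (5) holds.

**A descent inequality.** The vector $y_n=z_n-w_n$ satisfies
$$y_{n+1}=y_n-\gamma_nV_n\nabla f(y_n)+O(\gamma_n\|w_n\|).$$
Write $F_n=f(y_n)$ and $\Gamma_n=\|\nabla f(y_n)\|$. Since $\gamma_n\to0$, smoothness and Young's inequality give, for all large $n$,
$$F_{n+1}\le F_n-\tfrac12\gamma_n\Gamma_n^2+I_n,\qquad I_n:=C\gamma_n\|w_n\|^2. \tag{6}$$
From now on we consider only such $n$. As $f$ is bounded below and $\sum I_n<\infty$, the sequence $F_n$ has a finite limit $F$.

**Splitting the decrease.** Put
$$\bar F_n=\sup_{l\ge n}F_l,\qquad D_n=\bar F_n-F_n,\qquad\Delta_n=\bar F_n-\bar F_{n+1},\qquad\Lambda_n=D_{n+1}-D_n+I_n .$$
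Then $D_n,\Delta_n\ge0$ and $D_n\Delta_n=0$, and (6) reads
$$\tfrac12\gamma_n\Gamma_n^2\le\Delta_n+\Lambda_n. \tag{7}$$
We have $\Lambda_n\ge0$. This is immediate if $D_n=0$, and otherwise it follows from (7) because $\Delta_n=0$.

By (6), $D_N\le\sum_{n\ge N}I_n$. Since $1/\rho_n$ is nondecreasing, summation by parts gives
$$\sum_{n<N}\frac{\Lambda_n}{\rho_n}\le\frac{D_N}{\rho_{N-1}}+\sum_{n<N}\frac{I_n}{\rho_n}\le\sum_n\frac{I_n}{\rho_n}<\infty .$$

If $\Delta_n\le\Lambda_n$, then (7) yields
$$\gamma_n\Gamma_n\le\gamma_n\rho_n+\gamma_n\Gamma_n^2/\rho_n\le\gamma_n\rho_n+4\Lambda_n/\rho_n,$$
and the right side is summable.

If $\Delta_n>\Lambda_n$, then $F_n=\bar F_n>F$ and $\gamma_n\Gamma_n^2\le4\Delta_n$. Take $\psi$ from Definition 3.1 for the level $F$, extended continuously to $0$. For large $n$, the KL inequality and concavity give
$$\gamma_n\Gamma_n\le4\Delta_n\psi'(\bar F_n-F)\le4\big[\psi(\bar F_n-F)-\psi(\bar F_{n+1}-F)\big].$$
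The right side is nonnegative for every large $n$ and telescopes.

Hence $\sum\gamma_n\Gamma_n<\infty$, and (5) gives $\sum\gamma_n\|\nabla f(z_n)\|<\infty$. The martingale $\sum\gamma_n\zeta_n$ converges almost surely, and $\sum\|e_n\|<\infty$. By (1), $z_n$ converges, and $x_n$ has the same limit. The limit is stationary because $\sum\gamma_n=\infty$. ∎

### A.3 Proof of Proposition 4.1

Assume $\gamma_0\le1/2$ and $K\ge3$. Put $k=(b-a)/(a+b)$. Let $\chi_n=1$ in hot epochs and $\chi_n=-1$ in cold ones. In this subsection $\zeta_n$ denotes the first coordinate of the noise in (1), the other coordinates being zero. The variables $\zeta_n$ are independent. Each is distributed as $X_b$ in hot epochs and as $X_a$ in cold ones, where $X_v$ is a sum of $v$ independent uniform variables on $[-1,1]$.

**Step 1: reduction to a scalar recursion.** By (1), the sequences $r_n=r(z_n)$ and $s_n=s(z_n)$ satisfy
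$$\begin{aligned}r_{n+1}&=r_n-\gamma_nH'(r_n)+\gamma_n\zeta_n+O(\lambda\gamma_n+\varepsilon_n),\\ s_{n+1}&=s_n-k\chi_n\gamma_nH'(r_n)+\gamma_n\zeta_n+O(\lambda\gamma_n+\varepsilon_n).\end{aligned}$$
Define $R_0=0$ and $R_{n+1}=R_n-\gamma_nH'(R_n)+\gamma_n\zeta_n$. By induction $|R_n|\le b$, so that
$$R_{n+1}=\phi_n(R_n)+\gamma_n\zeta_n,\qquad\phi_n(R)=\max\{(1-\gamma_n)R,\,(1-2\gamma_n)R\}. \tag{8}$$
Each $\phi_n$ is convex, nondecreasing, positively homogeneous and $(1-\gamma_n)$-Lipschitz.

Since $H'$ is nondecreasing and 2-Lipschitz, all real $r,R$ satisfy
$$\big|(r-\gamma_nH'(r))-(R-\gamma_nH'(R))\big|=|r-R|-\gamma_n|H'(r)-H'(R)|. \tag{9}$$
Telescoping (9) bounds $\sum_{n<N}\gamma_n|H'(r_n)-H'(R_n)|$ by $C(1+\lambda T_N+Q_N)$. Hence
$$|s(x_N)-W_N|\le C(1+\lambda T_N+Q_N),\qquad W_N:=\sum_{n<N}\gamma_n\big(\zeta_n-k\chi_nH'(R_n)\big). \tag{10}$$
By (9) again, changing a single $\zeta_n$ changes $W_N$ by at most $4b\gamma_n$. The Efron–Stein inequality gives $\operatorname{Var}W_N\le CQ_N$.

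**Step 2: a hot epoch produces a positive mean.** Let $h_j^v$ be the mean of (8) at the end of epoch $j$ when the recursion starts that epoch from $0$ and has noise law $X_v$. Put $\omega_j=\sqrt{\gamma_{n_j}}$. We claim that $h_j^b\ge c\,\omega_j$, with $c$ independent of $K$.

Cut the end of the epoch into two consecutive windows, each with total step size in $[1,3/2]$. Since $\phi_n(R)\ge(1-\gamma_n)R$, the value at the end of the first window is at least the value $Y$ of the linear recursion with factors $1-\gamma_n$.

The variable $Y$ is a linear combination of independent centered uniform variables, so $\mathbb EY^4\le3(\mathbb EY^2)^2$. The rounds of the first window alone give $\mathbb EY^2\ge c\sum\gamma_n^2\ge c\,\omega_j^2$. Hölder's inequality now yields $\mathbb E|Y|\ge c\,\omega_j$.

For $l=1,2$, let $\Pi_l=\prod(1-l\gamma_n)$ over the second window. By (8), the final value is at least $\Pi_lY$ plus a centered variable independent of $Y$. Conditioning on $Y$ gives
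$$h_j^b\ge\mathbb E\max(\Pi_1Y,\Pi_2Y)=\tfrac12(\Pi_1-\Pi_2)\,\mathbb E|Y| .$$
The claim follows because $\Pi_2\le\Pi_1^2$ and $e^{-3}\le\Pi_1\le e^{-1}$.

**Step 3: a cold epoch produces a smaller mean.** There is $\vartheta>1$, depending only on $a$ and $b$, such that
$$\mathbb E\,\Psi(\vartheta X_a)\le\mathbb E\,\Psi(X_b)\quad\text{for every convex }\Psi:\mathbb R\to\mathbb R. \tag{11}$$
Both variables are centered, so it suffices to check $\Psi=(\cdot-t)_+$. The continuous function $t\mapsto\mathbb E(X_b-t)_+-\mathbb E(X_a-t)_+$ is positive for $|t|\le a+\frac12$. Indeed, writing $X_b$ as $X_a$ plus an independent sum, Jensen's inequality is strict on the event $|X_a-t|<1$, which has positive probability. By compactness, (11) holds for these $t$ once $\vartheta$ is close to 1. For the remaining $t$, take $\vartheta a\le a+\frac12$. Then $\mathbb E(\vartheta X_a-t)_+=(-t)_+\le\mathbb E(X_b-t)_+$.

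Started from $0$, the final value of (8) is a convex, positively homogeneous function of the noise variables. Applying (11) to one variable at a time gives $h_j^b\ge\vartheta h_j^a$. With Step 2,
$$h_j^b-h_j^a\ge c_0\,\omega_j, \tag{12}$$
where $c_0>0$ does not depend on $K$.

**Step 4: summing over epochs.** Let $J$ be the largest index with $n_J\le N$. Put $M=\sum_{j=1}^J\omega_j$, and let $\chi^{(j)}$ be the sign of epoch $j$. The signs alternate and $|R_n|\le b$, so
$$\mathbb EW_N=k\sum_{n<N}\chi_n(\mathbb ER_{n+1}-\mathbb ER_n)=2k\sum_{j=1}^J\chi^{(j)}\,\mathbb ER_{n_j}+O(1). \tag{13}$$
Restarting (8) from $0$ at the beginning of epoch $j$ changes its final value by at most $e^{-K}|R_{n_{j-1}}|$. The second moment of the restarted process obeys $\mathbb ER_{n+1}^2\le(1-\gamma_n)\mathbb ER_n^2+b\gamma_n^2$, so it never exceeds $b\,\omega_{j-1}^2$. Thus
$$\mathbb E|R_{n_j}|\le e^{-K}\mathbb E|R_{n_{j-1}}|+\sqrt b\,\omega_{j-1},\qquad\text{and so}\qquad\sum_{j\le J}\mathbb E|R_{n_j}|\le2\sqrt b\,(M+1).$$
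Each epoch is hot in one schedule and cold in the other. By (12) and (13), the sum of $\mathbb EW_N$ over the two schedules is at least
$$2kc_0M-8k\sqrt b\,e^{-K}(M+1)-C .$$
Fix $K$ so large that this is at least $kc_0M-C$. Since $S_N\le(K+1)(M+1)$, one of the schedules has $\mathbb EW_N\ge c_1S_N-C$ for a constant $c_1>0$.

Finally, $Q_N\le\sqrt{\gamma_0}\,S_N$. For small $\bar\gamma$, the term $CQ_N$ in (10) is at most $c_1S_N/2$. The proposition follows with $Z_N=W_N-c_1S_N/2+C$. ∎

### A.4 Proofs of Theorems 3.1(ii) and 3.2(ii)

Multiply (2) by a small constant $\theta\le\bar\gamma$, so that Assumption 2.2 holds for every $\lambda\in[0,1]$. By Remark A.1, Proposition 4.1 then applies to all step sizes in Assumption 2.3, with different constants.

For Theorem 3.1(ii), take $\lambda=0$. The objective is uniformly KL because $H$ is coercive, $C^1$ and semialgebraic. One of the two schedules satisfies Proposition 4.1 for infinitely many $N$. Since $S_N\to\infty$, Chebyshev's inequality shows that $s(x_N)\to\infty$ in probability along these $N$. The same then holds almost surely along a further subsequence. ∎

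For Theorem 3.2(ii), first use exact gradients of $f(x)=\frac\epsilon4U(4x^{(1)})$, where $\epsilon=1/(4b(1+T_N))$ and $x_0^{(1)}=1$. The writes move $x^{(1)}$ by at most $b\epsilon T_N\le1/4$ in total. Since $U(s)\ge s-1$, we get $f(x_N)\ge\epsilon/2$. Thus $\mathcal E_N\ge c/(1+T_N)$.

Next take $\lambda=c_2S_N/T_N\le1$ in (2), with $c_2$ a small constant. Proposition 4.1 gives $\mathbb E\,s(x_N)\ge cS_N-C$. Therefore
$$\mathbb Ef(x_N)\ge\theta\lambda\,(\mathbb E\,s(x_N)-1)\ge cS_N^2/T_N$$
whenever $S_N$ exceeds a suitable constant. Otherwise $S_N^2/T_N\le C/(1+T_N)$, because $S_N\le T_N$, and the first instance gives the same bound on $\mathcal E_N$.

By Jensen's inequality, $S_N^2/T_N\ge T_N^2/N$. The bound $cN^{-1/3}$ follows by comparing $T_N$ with $N^{1/3}$. ∎

### A.5 Proof of Theorem 3.2(i)

Translate so that $\min f=f(0)=0$ and $\|x_0\|\le1$. Put $t_n=1+T_n$ and
$$\Phi(t,z)=t^\beta f(z)+\frac{t^{\beta-1}\|z\|^2}{a+b}.$$
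We claim that $\partial_t\Phi-\langle\nabla_z\Phi,V\nabla f\rangle\le0$ for every diagonal $V$ with entries $v_l\in[a,b]$.

Write $g=\nabla f(z)$ and $w_l=2v_l/(a+b)$. Since $f(z)\le\langle g,z\rangle$, the expression is at most
$$-t^{\beta-2}\sum_l\Big[v_l(tg_l)^2+(w_l-\beta)(tg_l)z_l+\frac{1-\beta}{a+b}z_l^2\Big].$$
The discriminant of the $l$-th quadratic form is
$$(w_l-\beta)^2-2w_l(1-\beta)=(w_l-1)^2-(1-\beta^2).$$
It is nonpositive because $|w_l-1|\le\frac{b-a}{b+a}=\sqrt{1-\beta^2}$. This proves the claim.

We have $\|z_n\|\le Ct_n$ and $0\le f(z)\le\|z\|$. On the segment from $(t_n,z_n)$ to $(t_{n+1},z_{n+1})$, the gradient of $\Phi$ therefore has norm and Lipschitz constant at most $Ct_n^\beta$. Taylor's formula, (1) and the claim give
$$\mathbb E\Phi(t_{n+1},z_{n+1})\le\mathbb E\Phi(t_n,z_n)+Ct_n^\beta\varepsilon_n .$$
Now $\sum_{n<N}t_n^\beta\gamma_n\gamma_{n-\delta}\le(\delta+1)t_N^\beta Q_N$. Summation by parts, with $t_n^\beta-t_{n-1}^\beta\le\gamma_{n-1}$, gives $\sum_{n<N}t_n^\beta(\gamma_n-\gamma_{n+1})\le1+Q_N$. Hence $\mathbb Ef(z_N)\le C(t_N^{-\beta}+Q_N)$.

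Finally, $|f(x_N)-f(z_N)|\le C\gamma_N\le C\min(1,Q_N/T_N)$, which is also at most $C(t_N^{-\beta}+Q_N)$. ∎

### A.6 Proof of Theorem 3.2(iii)

Given part (ii), it remains to show that $\mathcal E_N\ge c(1+T_N)^{-\beta-\eta}$. We first construct a polygonal descent path that moves away from the minimizer while the objective decreases slowly. We then build a smooth convex function on which Algorithm 1 follows this path.

Index the coordinates by $\mathbb Z$, and give coordinate $i$ to core $i\bmod P$.

**Lemma A.1.** *Given $\eta>0$, there are $q>1>\varphi>0$, $c_*>0$ and $P_0$, depending only on $\kappa$ and $\eta$, such that*
$$\frac{\log(1/\varphi)}{\log(q^2/\varphi)}\le\beta+\frac\eta2 \tag{14}$$
*and the following holds for $P\ge P_0$. Put $\mu=\varphi/q$. For $j\ge0$ there are finitely supported vectors $p_j,g_j$, speed matrices $V^j$ equal to $a$ or $b$ on each block, times $\tau_j=\tau_0(q/\mu)^j>0$, and affine functions $\ell_j$ with gradient $g_j$, such that:*

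*(a) $\|p_0\|=1$, $\|g_j\|=\mu^j\|g_0\|$ and $p_{j+1}=p_j-\tau_jV^jg_j$;*

*(b) $\ell_j(p_j)=\varphi^j$ and $\ell_j(p_{j+1})=\varphi^{j+1}$;*

*(c) $\ell_i(p_j)\le\varphi^j-c_*\varphi^{\min(i,j)}$ for $j\notin\{i,i+1\}$, and $\ell_i(0)\le-c_*\varphi^i$.*

*Proof.* Let $t=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, $\nu=e^{-h}$ and $q=e^{th}$, with $h>0$ small. For $k\in\mathbb Z$, define $p_k(i)=q^k\nu^{|i-k|}$. Let $w$ equal $p_0-p_1$ on $i\le0$ and $(p_0-p_1)/\kappa$ on $i\ge1$. With $A=1-q\nu$ and $B=(q-\nu)/\kappa$, this means
$$w(i)=A\nu^{-i}\quad(i\le0),\qquad w(i)=-B\nu^{i-1}\quad(i\ge1).$$
Put $\sigma_k=\langle w,p_k\rangle$. Summing geometric series gives $\sigma_0=(A-B\nu)/(1-\nu^2)$ and
$$\sigma_k=(q\nu)^k(\sigma_0-kB/\nu)\quad(k\ge0),\qquad\sigma_k=(q/\nu)^k(\sigma_0-kA)\quad(k\le1). \tag{15}$$
As $h\to0$, we have $A\sim(1-t)h$, $B\sim(1-t)^2h/(1+t)$ and $\sigma_0\to t(1-t)/(1+t)$. Hence $\varphi_0:=\sigma_1/\sigma_0$ satisfies $\log\varphi_0\sim-(1-t^2)h/t$. The ratio in (14), evaluated at $\varphi_0$, therefore tends to $(1-t^2)/(1+t^2)=\beta$. Fix a small $h$ and then $\varphi<\varphi_0<1$ so that (14) holds.

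Bernoulli's inequality $1-ky\le(1-y)^k$ holds for $0<y<1$ and every integer $k$. Applied to (15), it gives $\sigma_k/\sigma_0\le\varphi_0^k$ for all $k$. Define
$$\pi(x)=\frac{\sigma_0-\langle w,x\rangle}{\sigma_0-\sigma_1},\qquad[k]_\varphi=\frac{1-\varphi^k}{1-\varphi},\qquad p_\infty=0 .$$
Then $\pi(p_k)\ge[k]_{\varphi_0}$ for $k\in\mathbb Z\cup\{\infty\}$. Expanding $[k]_\varphi$ as a geometric sum shows that
$$[k]_{\varphi_0}-[k]_\varphi\ge(\varphi_0-\varphi)\max(1,\varphi^k)\qquad(k\ne0,1).$$

Now truncate each $p_k$ to $|i-k|\le L$, and recompute $w$, $\sigma_k$ and $\pi$. Uniformly in $L$, we have $|\sigma_k|\le C(1+|k|)(q\nu)^{|k|}$, and $q\nu<1$. So the new $\sigma_k$ converge to the old ones uniformly in $k$ as $L\to\infty$.

Put $c_*=(1-\varphi)(\varphi_0-\varphi)/2$ and $\ell_0=1-(1-\varphi)\pi$. For large $L$ we obtain $\ell_0(p_0)=1$, $\ell_0(p_1)=\varphi$, and
$$\ell_0(p_k)\le\varphi^k-c_*\max(1,\varphi^k)\qquad(k\ne0,1).$$
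With $\Sigma$ the right shift, define $\ell_j(x)=\varphi^j\ell_0(q^{-j}\Sigma^{-j}x)$. Since $p_j=q^j\Sigma^jp_0$, this gives (b) and (c).

Take $P_0=2L+2$. The coordinates $j-L,\dots,j+L+1$ then belong to distinct cores. Let $V^j$ give speed $b$ to the owners of $j+1,\dots,j+L+1$, and speed $a$ to all other cores. Then $V^0w=a(p_0-p_1)$, the vector $g_0$ is a positive multiple of $w$, and $g_j=\mu^j\Sigma^jg_0$. After a dilation that makes $\|p_0\|=1$, we obtain (a). ∎

**Parameters and schedule.** Let $J$ be the least index with $\tau_J>T_N$. Then $J+1\le C\log(2+T_N)$, and (14) gives
$$\varphi^J\ge c(1+T_N)^{-\beta-\eta/2}. \tag{16}$$
We choose, in this order, a small constant $r>0$, then $\epsilon=c_1r/(J+1)$, then $\theta=c_2\epsilon$, where $c_1,c_2$ are small constants. The constants $c,C$ in the construction do not depend on $r,\epsilon,\theta$ or $J$.

We run Algorithm 1 from $x_0=p_0$ with exact gradients and steps $\tilde\gamma_n=\theta\gamma_n\le\theta$. Phase $j$ uses the speeds $V^j$ and consists of the rounds $n_j\le n<n_{j+1}$, where $n_0=0$. It ends as soon as its steps sum to at least $\tau_j$. For a round $n$ of phase $j$, put
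$$t_n=\sum_{n_j\le l<n}\tilde\gamma_l,\qquad\bar y_n=p_j-t_nV^jg_j\in[p_j,p_{j+1}].$$

**The objective.** We use affine pieces $L_i=\ell_i+o_i$. The offsets will be chosen so that $o_0=0$ and
$$|o_i-o_{i-1}|\le Cr\mu^i. \tag{17}$$
As in [21], smooth their maximum by setting
$$f_j(x)=\max\Big\{\sum_{i=0}^j\Big(\lambda_iL_i(x)-\frac\epsilon2\mu^i\lambda_i^2\Big):\ \lambda\ge0,\ \sum_i\lambda_i=1\Big\}.$$
This convex function depends on finitely many coordinates. Its gradient is $\sum_i\lambda_i(x)g_i$, where $\lambda(x)$ is the unique maximizer, and has norm at most $\|g_0\|$. We need three facts.

(F1) If $\lambda(x)$ and $\lambda(x')$ vanish below index $l$, then $\|\nabla f_j(x)-\nabla f_j(x')\|\le C\mu^l\|x-x'\|/\epsilon$. To see this, let $\Delta$ denote differences between $x$ and $x'$. The optimality conditions give $\epsilon\sum\mu^i(\Delta\lambda_i)^2\le\langle\Delta\nabla f_j,\Delta x\rangle$. The Cauchy–Schwarz inequality gives $\|\Delta\nabla f_j\|^2\le C\mu^l\sum\mu^i(\Delta\lambda_i)^2$.

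(F2) If $L_i(x)\le L_l(x)-\epsilon\mu^l$ for some piece $l$, then $\lambda_i(x)=0$. Otherwise, moving weight from $i$ to $l$ would increase the maximand. In this case, deleting piece $i$ leaves the gradient at $x$ unchanged.

(F3) Let $x$ be within $r$ of a point $p\in[p_l,p_{l+1}]$. The hypothesis of (F2) holds if $|i-l|\ge2$. It also holds if $i=l+1$ and $p$ lies in the first half of the segment. In both cases, (b) and (c) give $\ell_l(p)-\ell_i(p)\ge c\varphi^{\min(i,l)}$. The displacement $x-p$, the offsets and the term $\epsilon\mu^l$ contribute at most $Cr\mu^{\min(i,l)}$. This is smaller when $r$ is small, since $\mu<\varphi$.

**Following the path.** Put $y_n=x_0-\sum_{l<n}\tilde\gamma_lG_l$. By (3) and (4), $x_n$ and all reads of round $n$ lie within $C\theta\le r/2$ of $y_n$. By induction on $j\le J$, we choose offsets satisfying (17) so that the run on $f_j$ has two properties:

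(I1) $\|y_n-\bar y_n\|\le\frac r2\cdot\frac{j+1}{J+1}$ for all $n\le n_{j+1}$;

(I2) $G_n=V^jg_j$ in the rounds of phase $j$ with $t_n\ge\tau_j/2$.

For $j=0$ the gradient is constant. The only error is an overshoot of at most $C\theta$ at the end of the phase, so both properties hold.

For $j\ge1$, choose $o_j$ so that $D:=L_j-L_{j-1}$ satisfies $D(y_{n_j})=-2\epsilon\mu^{j-1}$, where $y_{n_j}$ comes from the run on $f_{j-1}$. Since $\ell_j(p_j)=\ell_{j-1}(p_j)$ and $\|y_{n_j}-p_j\|\le r$, condition (17) holds.

The new piece does not change the run before round $n_j$. Up to the middle of phase $j-1$, this follows from (F3). In the rest of that phase, (I2) shows that $y_n$ moves in the direction $p_j-p_{j-1}$, along which $D$ increases by (b) and (c). So $D(y_n)\le-2\epsilon\mu^{j-1}$ there. For small $c_2$, this gives $D\le-\epsilon\mu^{j-1}$ at all reads, and (F2) applies.

Now consider phase $j$, for as long as $\|y_n-\bar y_n\|\le r/2$. By (F3), only pieces $j-1$ and $j$ have positive weight at $y_n$ and at the reads. By (F1), for some $\lambda\in[0,1]$,
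$$G_n=V^j(g_j-\lambda\nabla D)+O(c_2\mu^j). \tag{18}$$
Properties (a)–(c) give
$$-\langle\nabla D,V^jg_j\rangle=\frac{D(p_{j+1})-D(p_j)}{\tau_j}\ge\frac{c_*\varphi^{j-1}}{\tau_j}\ge c\mu^{2j}.$$
Also $\langle\nabla D,V^j\nabla D\rangle\ge0$ and $\|\nabla D\|\le C\mu^j$. For small $c_2$, (18) therefore implies
$$D(y_{n+1})-D(y_n)\ge c\,\tilde\gamma_n\mu^{2j}.$$
Once $t_n\ge t^*:=C\epsilon\mu^{-j}$, we thus have $D\ge\epsilon\mu^j$ at all reads. From then on $G_n=V^jg_j$ by (F2). For small $c_1$ we have $t^*\le\tau_j/2$, which gives (I2).

The earlier rounds of the phase have total step size at most $t^*+\theta$, and in them $\|G_n-V^jg_j\|\le C\mu^j$. Including the final overshoot, $\|y_n-\bar y_n\|$ grows by at most $C\epsilon$ during the phase. For small $c_1$, this is at most $r/(2(J+1))$. Hence the bound $r/2$ is never violated and (I1) holds. The induction is complete.

**Adding the minimizer.** Define $f$ as $f_J$, but with pieces $L_i-o_J$ and the constraint $\sum\lambda_i\le1$. Then $f\ge0$. By (c) and (17),
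$$L_i(0)-o_J\le-c_*\varphi^i+Cr\mu^i\le0,$$
so $f(0)=0=\min f$.

If $x$ is within $r$ of $[p_l,p_{l+1}]$ with $l\le J$, then
$$L_l(x)-o_J-\epsilon\mu^l\ge\varphi^{l+1}-Cr\mu^l\ge\tfrac12\varphi^{J+1}.$$
At such points the maximizing weights sum to one, so $\nabla f(x)=\nabla f_J(x)$. Moreover, $f(x)\ge\varphi^{J+1}/2$ there. The runs on $f$ and $f_J$ therefore agree up to round $n_{J+1}$, which exceeds $N$ because $\tau_J>T_N$. It follows that $f(x_N)\ge\varphi^{J+1}/2$.

The proof of (F1) applies to $f$, so $\theta f$ satisfies Assumption 2.2 for small $c_2$. By Remark A.1 and (16),
$$\mathcal E_N(\gamma)\ge\frac{\theta\varphi^{J+1}}2\ge\frac{c\,(1+T_N)^{-\beta-\eta/2}}{\log(2+T_N)}\ge c\,(1+T_N)^{-\beta-\eta}.$$
Together with part (ii), this proves the first inequality of (iii). Comparing $T_N$ with $N^{1/(2+\beta+\eta)}$ gives the second, because $(\beta+\eta)/(2+\beta+\eta)\le\alpha+\eta$. ∎

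### A.7 Proof of Proposition 3.3

Write $|x|^2=\langle x,V^{-1}x\rangle$, where $V$ is the constant speed matrix. For any $\mathcal F_n$-measurable $y$, (1) and convexity give
$$\mathbb E\big[|z_{n+1}-y|^2\mid\mathcal F_n\big]\le|z_n-y|^2-2\gamma_n\big(f(z_n)-f(y)\big)+C\varepsilon_n\big(1+|z_n-y|^2\big). \tag{19}$$

Suppose $\sum\gamma_n^2<\infty$, so that $\sum\varepsilon_n<\infty$. Apply the Robbins–Siegmund theorem [4] to (19) for each $y$ in a countable dense set of minimizers. Almost surely, $|z_n-y|$ converges for all these $y$, and $\sum\gamma_n(f(z_n)-\min f)<\infty$. Some subsequence of $z_n$ therefore converges to a minimizer. By density, the whole sequence converges to it, and so does $x_n$.

Suppose instead that $\gamma_n\equiv\gamma=N^{-1/2}$, so that $\varepsilon_n=1/N$. We use the argument of [5]. Let $A_k$ be the average of $\mathbb Ef(z_n)$ over $N-k\le n\le N$. Taking $y=x^*$ in (19) gives $\mathbb E|z_n-x^*|^2\le C$ for $n\le N$, and then $A_N\le f(x^*)+C\gamma$.

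Taking $y=z_{N-k}$ and summing over $N-k\le n\le N$ gives $A_k\le\mathbb Ef(z_{N-k})+C\gamma$. Since $kA_{k-1}=(k+1)A_k-\mathbb Ef(z_{N-k})$, we obtain $A_{k-1}\le A_k+C\gamma/k$. Hence $\mathbb Ef(z_N)=A_0\le f(x^*)+C\gamma\log(2N)$. The bound $\|x_N-z_N\|\le C\gamma$ completes the proof. ∎
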